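# Private Variance Reduction under Distributional Uncertainty: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on sensitive data often need to be both private and robust to distribution shift. Xu et al. (2026) recently showed that two differentially private algorithms for nonconvex Distributionally Robust Optimization (DRO) reach expected gradient norm $\widetilde{\mathcal O}((\sqrt d/(n\varepsilon))^{2/3})$, with $n$ records and model dimension $d$. These are DP Double-SPIDER, for general $\psi$-divergences, and DP Recursive-SPIDER, for KL divergence. We give a simpler proof of both guarantees, with the same algorithms, parameters and assumptions, and with smaller constants. It rests on one pathwise inequality, which measures the gradient at the point where a step arrives. This inequality handles the dual projection, the alternating updates and the output index together. It also allows random step sizes, so the KL rate follows without any analysis of the estimated normalizer.

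## 1. Introduction

DRO guards against distribution shift by minimizing the loss under an adversarial reweighting of the data. Differential privacy (DP) limits what the trained model reveals about one record. Combining them is not immediate: the adversarial weights depend on the whole dataset, so the robust gradient is not an average of per-record terms.

Xu et al. [1] overcome this difficulty for bounded, smooth, nonconvex losses. Their main theorem concerns DP Double-SPIDER, which alternates a projected update of a dual variable with an update of the model. The proof establishes a descent inequality and an error recursion for each block. It then solves for the total squared step length and the total squared error, and converts these two bounds into a gradient bound. A second analysis treats DP Recursive-SPIDER by coupling three estimators.

We show that most of these intermediate steps can be dropped. Our contributions are as follows.

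1. **One descent inequality.** Suppose that the gradient points outward on the boundary of the feasible set, as it does for the DRO dual. At the end of a step, the projection can then be discarded by a sign argument. Expanding a single square bounds the true gradient there (Lemma 1).
2. **The main theorem at full strength.** This inequality and one variance count give the utility guarantee of DP Double-SPIDER. The squared constant improves by a factor of at least ten (Theorem 2).
3. **The KL rate without compositional analysis.** The normalizer in DP Recursive-SPIDER only rescales the step, so the rate holds however inaccurate it is within its range. A few further lines recover the explicit constant of [1] (Theorem 1).

Beyond textbook calculus and convexity, we use without proof only the three standard privacy facts in Section 3.1.

## 2. Related Works

**DP-DRO.** The closest work is [1], to which the algorithms, parameter choices and rates are due. We know of no other proof of its theorems. Our privacy accounting follows the same standard route as [1]; the simplification is in the utility analysis.

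**Nonconvex DRO.** The passage from dual to primal stationarity is due to Jin et al. [8] and is also used in [1]. We reprove it in Lemma 4. The boundary signs in that lemma appear in [1], where they locate the dual minimizer and thereby keep an exact dual step feasible. The nonprivate alternating method comes from Zhang et al. [16]. For KL divergence, Qi et al. [13] take the compositional view, while Kumar et al. [10] use unnormalized exponential weights.

**Variance Reduction.** SPIDER [7] and STORM [5] are the underlying estimators. Scaling privacy noise with the step length gives the exponent $2/3$ for empirical risk minimization [2, 12]. Lemma 2 is the usual martingale argument of [7, 14] in summed form. Cancelling estimation error against a retained step-length term is familiar from PAGE [11].

Measuring stationarity at the new iterate is also known for proximal methods [15], including cyclic ones [4]. In [4], this takes a blockwise descent lemma, a lemma transferring to the end of the cycle, and a three-term potential. Lemma 1 combines the new-iterate viewpoint with the boundary signs and needs none of the three.

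## 3. Preliminaries

Throughout, $n\ge8$, $0<\varepsilon\le1$ and $0<\delta<1$. Expectations are over the algorithm, with the dataset $S=(\xi_1,\dots,\xi_n)$ fixed. We write $\Pi$ for Euclidean projection. As in [1], $\widetilde{\mathcal O}$ hides problem constants and logarithms of $n$ and $1/\delta$.

### 3.1 Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in O)+\delta$ for every event $O$, whenever $S'$ is obtained from $S$ by replacing one record.

We use the following facts.

- **Gaussian mechanism** [6, Theorem A.1]. Let $0<\varepsilon_0<1$, and let a query have $\ell_2$-sensitivity at most $\kappa$. Adding $\mathcal N(0,\sigma^2I)$ with $\sigma^2>2\log(1.25/\delta_0)\kappa^2/\varepsilon_0^2$ is $(\varepsilon_0,\delta_0)$-DP.
- **Subsampling** [3, Theorem 9]. An $(\varepsilon_0,\delta_0)$-DP mechanism run on a hidden uniform $k$-subset of the records is $\big(\log(1+\frac kn(e^{\varepsilon_0}-1)),\frac kn\delta_0\big)$-DP.
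- **Composition** [9, Theorem 3.5]. Fix $(\varepsilon_j,\delta_j)$ in advance and put $W=\sum_j\varepsilon_j^2$. For $0<\tilde\delta<1$, an adaptive composition of $(\varepsilon_j,\delta_j)$-DP mechanisms is $\big(W/2+\sqrt{2W\log(1/\tilde\delta)},\ \tilde\delta+\sum_j\delta_j\big)$-DP.

Both algorithms access the data only through noisy batch means. These calls are grouped into $J$ *streams*. Each stream has a batch size $k$ and at most $K$ calls. Put

$$
Q_J=\frac{256J^2}{\varepsilon^2}\log\frac{4Jn^2}{\delta}\log\frac{2J}{\delta},\qquad \nu(K,k)=Q_J\max\{k^{-2},K/n^2\}.
$$

**Definition 2 (Noisy mean).** For vectors $a_1,\dots,a_n$ and a radius $c\ge0$, let

$$
\mathsf M_{K,k}(a_i;c)=\frac1k\sum_{i\in\mathcal B}a_i+\mathcal N\big(0,c^2\nu(K,k)I\big),
$$

with a fresh hidden uniform $k$-subset $\mathcal B$ and independent noise. The call is *admissible* if $c$ depends only on earlier answers, $a_i$ depends only on these answers and $\xi_i$, and $\|a_i\|\le c$ for every possible record.

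**Definition 3 (SPIDER estimator).** Fix a horizon $T$, a period $q$ and batch sizes $B,b$, and let $R=\lceil T/q\rceil$. For $0\le t<T$, the notation $\hat a_t=\mathsf{Spider}(a_{t,i};c,c_t)$ means

$$
\hat a_t=\begin{cases}\mathsf M_{R,B}(a_{t,i};c)&\text{if }q\mid t\quad\text{(refresh)},\\ \hat a_{t-1}+\mathsf M_{T,b}(a_{t,i}-a_{t-1,i};c_t)&\text{otherwise}\quad\text{(difference)}.\end{cases}
$$

Each such estimator uses two streams.

The algorithms in [1] also contain clipping operations. We omit those that the norm bounds proved below show to be the identity.

### 3.2 Distributionally Robust Optimization

Fix a penalty $\lambda>0$, write $\ell_i(x)=\ell(x;\xi_i)$, and let $\mathcal P$ be the probability simplex in $\mathbb R^n$. The objective is

$$
\mathcal F(x)=\max_{p\in\mathcal P}\Phi(x,p),\qquad \Phi(x,p)=\sum_ip_i\ell_i(x)-\frac\lambda n\sum_i\psi(np_i).
$$

The assumptions are those of [1]. All constants and the initial point $x_0$ are public.

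**Assumption 1 (Loss).** For every record $\xi$, the loss $\ell(\cdot;\xi)$ is $C^2$ on $\mathbb R^d$, with $0\le\ell\le U$, $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L_\ell$. Here $U,G,L_\ell>0$.

**Assumption 2 (Divergence).** The function $\psi\ge0$ is closed and convex, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$. Its conjugate $\phi(s)=\sup_a\{as-\psi(a)\}$ is differentiable near $[-U/\lambda,U/\lambda]$. On this interval $\phi'$ is $M$-Lipschitz, $0\le\phi'\le C$ and $\phi'(0)=1$.

## 4. DP Recursive-SPIDER

For KL divergence, $\psi(a)=a\log a-a+1$. Put $g_i=e^{\ell_i/\lambda}$, $g=\frac1n\sum_ig_i$ and $p_i^*=g_i/(ng)$. Then $\Phi(x,p)=\lambda\log g(x)-\lambda\,\mathrm{KL}(p\|p^*)$, so

$$
\mathcal F=\lambda\log g,\qquad \nabla\mathcal F=\lambda\nabla g/g,\qquad 1\le g_i\le E:=e^{U/\lambda}.\tag{1}
$$

The problem constants of [1] are

$$
\begin{gathered}
P=E\sqrt{\frac{G^2}{\lambda^2}+\frac{U^2}{\lambda^4}},\qquad
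Q_g=E\Big(\frac{L_\ell}\lambda+\frac{2G}{\lambda^2}+\frac{2U}{\lambda^3}+\frac{G^2}{\lambda^2}+\frac{U^2}{\lambda^4}\Big),\\
L_F=L_\ell+\frac{G^2}\lambda+\frac{U^2}{\lambda^3},\qquad C_q=4\lambda^2,\qquad C_s=4\lambda^2P^2+2,\\
\overline H=9C_qQ_g^2+4C_sP^2,\qquad c_\gamma=\min\{(2L_F)^{-1},(4\overline H)^{-1/2}\}.
\end{gathered}
$$

There are $J=6$ streams. With $Q=Q_6$, $m=d+1$, $A=\sqrt{mQ}/n$ and $r=A^{2/3}$, the schedule is

$$
\begin{gathered}
T=\lceil n^2/m\rceil,\qquad q=\lceil rT\rceil,\qquad b=\lceil\sqrt m\rceil,\\
B=\min\{n,\lceil\max\{r^{-2},n\sqrt r\}\rceil\},\qquad\beta=r^2/Q,\qquad\gamma=c_\gamma r/Q.
\end{gathered}
$$

> **Algorithm 1: DP Recursive-SPIDER [1].** Set $s_0=\Pi_{[1,E]}\,\mathsf M_{1,B}(g_i(x_0);E)$. For $t=0,\dots,T-1$:
>
> 1. $v_t=\mathsf{Spider}(\nabla g_i(x_t);\,P,\,Q_g\|x_t-x_{t-1}\|)$.
> 2. Form $u_t$ in the same way from $\partial_\lambda e^{\ell_i(x_t)/\lambda}$, clipping each summand to the radius of its call.
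> 3. $x_{t+1}=x_t-\gamma\lambda v_t/s_t$.
> 4. $s_{t+1}=\Pi_{[1,E]}\big[(1-\beta)s_t+\mathsf M_{T,1}\big(g_i(x_{t+1})-(1-\beta)g_i(x_t);\,P\|x_{t+1}-x_t\|+\beta E\big)\big]$.
>
> Return $(x_\tau,v_\tau,u_\tau,s_\tau)$ for an independent uniform $\tau\in\{0,\dots,T-1\}$.

**Theorem 1.** For KL divergence, under Assumption 1 and $A<1$, Algorithm 1 is $(\varepsilon,\delta)$-DP and satisfies both

$$
\mathbb E\|\nabla\mathcal F(x_\tau)\|^2\le\big(2\lambda E^2/c_\gamma+13\lambda^2EP^2\big)\,r^2\tag{2}
$$

and

$$
\mathbb E\|\nabla\mathcal F(x_\tau)\|^2\le\big(2U/c_\gamma+13C_qP^2+14C_sE^2\big)\,r^2.\tag{3}
$$

Either bound gives $\mathbb E\|\nabla\mathcal F(x_\tau)\|\le\widetilde{\mathcal O}\big((\sqrt{d\log(1/\delta)}/(n\varepsilon))^{2/3}\big)$.

**Remark 1.** The proof of (2) reads Step 3 as a gradient step on the ordinary finite sum $g$, with a random step size. It applies to any $s_t\in[1,E]$ computed from earlier answers. The accuracy of $s_t$ enters only in (3). The constant there is smaller than the constant $10U/c_\gamma+36\{C_qP^2+C_s((E-1)^2/4+E^2)\}$ of [1].

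## 5. DP Double-SPIDER

For general $\psi$, define on the strip $Z=\mathbb R^d\times[0,U/G]$

$$
h_i(x,\eta)=\lambda\phi\Big(\frac{\ell_i(x)-G\eta}\lambda\Big)+G\eta,\qquad\mathcal L=\frac1n\sum_ih_i.
$$

The problem constants are

$$
B_x=CG,\quad B_\eta=G\max\{1,C-1\},\quad B_D^2=B_x^2+B_\eta^2,\quad L_D=CL_\ell+2MG^2/\lambda.
$$

There are $J=4$ streams. With $c_D=4096$, the schedule of [1] is

$$
\begin{gathered}
A_D=\frac{\sqrt{(d+1)\log(16n^2/\delta)\log(8/\delta)}}{n\varepsilon},\qquad q=\lceil A_D^{-2/3}\rceil,\qquad T=q^2,\\
B=\min\{n,\lceil\max\{q^2,n/\sqrt q\}\rceil\},\qquad b=\lceil\max\{q,n/q\}\rceil,\qquad\alpha=\frac1{2L_D\sqrt{2+8c_D}}.
\end{gathered}
$$

> **Algorithm 2: DP Double-SPIDER [1].** Set $\eta_0=U/G$, and write $z_t=(x_t,\eta_t)$ and $y_t=(x_t,\eta_{t+1})$. For $t=0,\dots,T-1$:
>
> 1. $u_t=\mathsf{Spider}(\partial_\eta h_i(z_t);\,B_\eta,\,L_D\|z_t-z_{t-1}\|)$.
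> 2. $\eta_{t+1}=\Pi_{[0,U/G]}(\eta_t-\alpha u_t)$.
> 3. $v_t=\mathsf{Spider}(\nabla_xh_i(y_t);\,B_x,\,L_D\|y_t-y_{t-1}\|)$.
> 4. $x_{t+1}=x_t-\alpha v_t$.
>
> Return $z_\tau$ for an independent uniform $\tau\in\{1,\dots,T\}$.

**Theorem 2 (Main theorem).** Under Assumptions 1 and 2 and $A_D<1$, Algorithm 2 is $(\varepsilon,\delta)$-DP and

$$
\mathbb E\|\nabla\mathcal F(x_\tau)\|^2\le K_0^2/q^2,\qquad K_0^2=4U/\alpha+4(1+8c_D)B_D^2.
$$

In particular,

$$
\mathbb E\|\nabla\mathcal F(x_\tau)\|\le K_0A_D^{2/3}=\widetilde{\mathcal O}\bigg(\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{2/3}\bigg).
$$

**Remark 2.** The squared constant in [1] is $40U/\alpha+G^2+48(1+8c_D)B_D^2$, which exceeds $10K_0^2$. Our proof treats a whole iteration as one projected step. It needs no blockwise descent, no gradient mapping and no shift of the output index. It also never solves for the total step length or the total error, since these cancel when the descent inequality is summed.

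Appendix A contains the lemmas, and Appendix B proves both theorems.

## 6. Conclusion

We derived both DP-DRO utility guarantees of [1] from one descent inequality and one variance count. For general divergences, the boundary signs of the dual derivative remove the projection from the analysis. For KL divergence, estimating the normalizer matters for the constant in the bound but is not needed for the rate.

## References

[1] D. Xu, M. Ding, Z. Ma, H. Xie, Y. Tao, A. Slaitane, D. Wang. Private variance reduction for nonconvex optimization under distributional uncertainty. arXiv:2602.16155, 2026. Also listed as *Differentially private non-convex distributionally robust optimization*.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[3] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018. arXiv:1807.01647.

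[4] X. Cai, C. Song, S. J. Wright, J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. ICML, 2023.

[5] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[6] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9(3–4), 2014.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[8] J. Jin, B. Zhang, H. Wang, L. Wang. Non-convex distributionally robust optimization: Non-asymptotic analysis. NeurIPS, 2021.

[9] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015. Numbering as in arXiv:1311.0776.

[10] R. Kumar, K. Majmundar, D. Nagaraj, A. S. Suggala. Stochastic re-weighted gradient descent via distributionally robust optimization. arXiv:2306.09222, 2023.

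[11] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[12] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[13] Q. Qi, Z. Guo, Y. Xu, R. Jin, T. Yang. An online method for a class of distributionally robust optimization with non-convex objectives. NeurIPS, 2021.

[14] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. NeurIPS, 2019.

[15] Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. NeurIPS, 2019.

[16] Q. Zhang, Y. Zhou, S. Khan, A. Prater-Bennette, L. Shen, S. Zou. Revisiting large-scale non-convex distributionally robust optimization. ICLR, 2025.

---

# Supplementary Material

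## A. Lemmas

Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. For iterates $z_t$ (or $x_t$ in Algorithm 1), write

$$
\Delta_t=z_{t+1}-z_t,\qquad\mathcal D=\sum_t\mathbb E\|\Delta_t\|^2.
$$

In both algorithms, each radius grows at most linearly in the norms of earlier answers. By induction all answers are square integrable, so $\mathcal D<\infty$.

A vector $N$ is an *outward normal* to a convex set $Z$ at $z\in Z$ if $\langle N,z-z'\rangle\ge0$ for all $z'\in Z$.

**Lemma 1 (Descent at the arrival point).** Let $f\ge0$ have an $L$-Lipschitz gradient on a closed convex set $Z$. Suppose that $\langle\nabla f(z),N\rangle\ge0$ for every $z\in Z$ and every outward normal $N$ at $z$; this is automatic if $Z$ is the whole space. Fix $z_0\in Z$ and $\alpha\le1/(6L)$. Let $z_{t+1}=\Pi_Z(z_t-\alpha_tw_t)$, with random directions $w_t$ and random step sizes $\alpha_t\in(0,\alpha]$. If random variables $e_t\ge0$ and a constant $V$ satisfy

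$$
\|w_t-\nabla f(z_{t+1})\|\le e_t+2L\|\Delta_t\|\qquad\text{and}\qquad\sum_t\mathbb Ee_t^2\le V+\frac{\mathcal D}{4\alpha^2}<\infty,
$$

then

$$
\sum_t\mathbb E\big[\alpha_t\|\nabla f(z_{t+1})\|^2\big]\le2f(z_0)+2\alpha V.
$$

*Proof.* Write $\nabla=\nabla f(z_{t+1})$. The vector removed by the projection, $N=-\alpha_tw_t-\Delta_t$, is an outward normal at $z_{t+1}$. It therefore has nonnegative inner product with both $\Delta_t$ and $\nabla$. Hence

$$
\|\Delta_t+\alpha_t\nabla\|\le\|\Delta_t+\alpha_t\nabla+N\|=\alpha_t\|\nabla-w_t\|.
$$

Square, divide by $\alpha_t$, and use $\alpha_t\le\alpha$:

$$
\alpha_t\|\nabla\|^2\le-2\langle\nabla,\Delta_t\rangle-\frac{\|\Delta_t\|^2}\alpha+2\alpha e_t^2+8\alpha L^2\|\Delta_t\|^2.
$$

Smoothness gives $-2\langle\nabla,\Delta_t\rangle\le2f(z_t)-2f(z_{t+1})+L\|\Delta_t\|^2$. Since $L+8\alpha L^2\le1/(2\alpha)$,

$$
\alpha_t\|\nabla\|^2\le2f(z_t)-2f(z_{t+1})+2\alpha\Big(e_t^2-\frac{\|\Delta_t\|^2}{4\alpha^2}\Big).
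$$

Sum over $t$ and take expectations. ∎

The *error* of a call is its answer minus $\frac1n\sum_ia_i$, and its *variance* is the expected squared norm of that error. Put $\chi_k=1/k$ for $k<n$, and $\chi_n=0$.

**Lemma 2 (Variance count).** An admissible call in dimension $d'$ has conditionally centered error, and variance at most $(\chi_k+d'\nu(K,k))\,\mathbb Ec^2$. A SPIDER estimator with admissible calls satisfies

$$
\sum_t\mathbb E\Big\|\hat a_t-\frac1n\sum_ia_{t,i}\Big\|^2\le q\cdot(\text{sum of the variances of its calls}).
$$

*Proof.* Condition on all earlier answers. The batch mean is unbiased, and exact if $k=n$. The centered vectors $\tilde a_i$ satisfy $\sum_{i\ne j}\langle\tilde a_i,\tilde a_j\rangle=-\sum_i\|\tilde a_i\|^2\le0$. Thus the sampling variance is at most $\frac1{kn}\sum_i\|\tilde a_i\|^2\le c^2/k$. The Gaussian adds $d'c^2\nu(K,k)$.

The error of $\hat a_t$ is the sum of the errors of its calls from the latest refresh through time $t$. These are conditionally centered, hence orthogonal. Each call appears in at most $q$ such sums. ∎

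**Lemma 3 (Privacy).** Suppose that $J\ge2$ streams of admissible calls, each with $k\le n$ and $K\le n^2$, are interleaved in a fixed order. Then their answers are jointly $(\varepsilon,\delta)$-DP.

*Proof.* Put $h=\log(2J/\delta)>1$ and $\delta_0=\delta/(2Jn^2)$. For a call in a stream $(K,k)$, put

$$
\varepsilon_0=\frac\varepsilon{4J\sqrt h}\min\Big\{1,\frac n{k\sqrt K}\Big\}<1.
$$

Fix the earlier answers. If $c=0$, the call returns zero. Otherwise its batch mean has sensitivity at most $2c/k$, and its noise variance per coordinate equals $4\log(2/\delta_0)(2c/k)^2/\varepsilon_0^2$. So it is $(\varepsilon_0,\delta_0)$-DP as a function of the batch. By subsampling and $e^{\varepsilon_0}-1\le2\varepsilon_0$, it is $\big(\varepsilon/(2J\sqrt{hK}),\delta_0\big)$-DP as a function of $S$.

Now compose, with $W\le\varepsilon^2/(4Jh)$ and $\tilde\delta=\delta/2$. The resulting parameters are at most $W/2+\sqrt{2Wh}\le\varepsilon$ and $\delta/2+Jn^2\delta_0=\delta$. ∎

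**Lemma 4 (The dual objective).** Under Assumptions 1 and 2, the following hold on $Z=\mathbb R^d\times[0,U/G]$.

- (a) $\|\nabla_xh_i\|\le B_x$, $|\partial_\eta h_i|\le B_\eta$, and $\nabla h_i$ is $L_D$-Lipschitz.
- (b) $\partial_\eta\mathcal L(x,0)\le0\le\partial_\eta\mathcal L(x,U/G)$.
- (c) $\mathcal L\ge0$ and $\mathcal L(x,U/G)\le U$.
- (d) $\mathcal F$ is differentiable, and $\|\nabla\mathcal F(x)\|^2\le2\|\nabla\mathcal L(x,\eta)\|^2$.

*Proof.* Let $\omega_i=\phi'((\ell_i(x)-G\eta)/\lambda)\in[0,C]$, so that

$$
\nabla h_i=\omega_i\,(\nabla\ell_i,-G)+(0,G).
$$

(a) The two norm bounds are immediate. The vector $(\nabla\ell_i,-G)$ is $L_\ell$-Lipschitz with norm at most $\sqrt2G$, and $\omega_i$ is $(\sqrt2GM/\lambda)$-Lipschitz. Their product is therefore $L_D$-Lipschitz.

(b) Since $\phi'$ is nondecreasing and $\phi'(0)=1$, every $\omega_i$ is at least $1$ at $\eta=0$ and at most $1$ at $\eta=U/G$.

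(c) Average Fenchel's inequality $as-\psi(a)\le\phi(s)$ over $i$, with $a=np_i$ and $s=(\ell_i(x)-G\eta)/\lambda$. This gives

$$
\Phi(x,p)\le\mathcal F(x)\le\mathcal L(x,\eta)\qquad\text{for all }p\in\mathcal P.\tag{4}
$$

Taking $p$ uniform shows that $\mathcal L\ge0$. The upper bound holds because $\phi(s)\le0$ for $s\le0$.

(d) Fix $x$. By (b) and continuity, at some $\eta^*$ the weights $\omega_i^*$ have mean $1$. Fenchel's inequality is an equality when $a=\phi'(s)$. So, for the fixed choices $p=\omega^*/n$ and $\eta=\eta^*$, (4) places $\mathcal F$ between two differentiable functions that agree at $x$. Hence $\nabla\mathcal F(x)$ exists and equals $\frac1n\sum_i\omega_i^*\nabla\ell_i(x)$.

For any $\eta$, the differences $\omega_i^*-\omega_i$ share a sign, since $\phi'$ is monotone. Therefore

$$
\|\nabla\mathcal F(x)-\nabla_x\mathcal L(x,\eta)\|\le G\Big|1-\frac1n\sum_i\omega_i\Big|=|\partial_\eta\mathcal L(x,\eta)|,
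$$

which implies (d). ∎

## B. Omitted Proofs

### B.1 DP Double-SPIDER (Theorem 2)

Since $1/n\le A_D<1$, we have $q\le n$ and $A_D^2q^3\le8$.

**Privacy Proof:** All calls are admissible by Lemma 4(a). Also $b,B\le n$ and $R=q\le T\le n^2$. Lemma 3 applies with $J=4$, and the output is a post-processing of the answers.

**Utility Proof:** The schedule gives $(d+1)Q_4=c_DA_D^2n^2\le8c_Dn^2/q^3$, together with $B\ge n/\sqrt q$ and $b\ge\max\{q,n/q\}$. Also, either $B=n$ or $B\ge q^2$. Hence

$$
\chi_B\le\frac1{q^2},\qquad(d+1)\nu(R,B)\le\frac{8c_D}{q^2},\qquad\chi_b\le\frac1q,\qquad(d+1)\nu(T,b)\le\frac{8c_D}q.
$$

Let $w_t=(v_t,u_t)$, and let $e_t$ be its distance from its target $(\nabla_x\mathcal L(y_t),\partial_\eta\mathcal L(z_t))$. Each estimator makes $q$ refresh calls. The squared radii of its difference calls sum to at most $L_D^2\sum_t\|\Delta_t\|^2$, because each increment of $x$ or $\eta$ is counted at most once. Lemma 2 gives

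$$
\sum_t\mathbb Ee_t^2\le q\Big[q\,\frac{1+8c_D}{q^2}B_D^2+\frac{2+8c_D}qL_D^2\,\mathcal D\Big]=(1+8c_D)B_D^2+\frac{\mathcal D}{4\alpha^2}.
$$

Since $Z$ is a product set, $z_{t+1}=\Pi_Z(z_t-\alpha w_t)$. Both $y_t$ and $z_t$ lie within $\|\Delta_t\|$ of $z_{t+1}$, so

$$
\|w_t-\nabla\mathcal L(z_{t+1})\|\le e_t+2L_D\|\Delta_t\|.
$$

Lemma 4(b) is exactly the outward normal condition on the strip, and $\alpha L_D\le1/6$. Thus Lemma 1 applies to $f=\mathcal L$. With Lemma 4(c) and (d), it yields

$$
\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(x_t)\|^2\le2\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(z_t)\|^2\le\frac{4U}\alpha+4(1+8c_D)B_D^2=K_0^2.
$$

Divide by $T=q^2$. Jensen's inequality and $1/q\le A_D^{2/3}$ finish the proof. ∎

### B.2 DP Recursive-SPIDER (Theorem 1)

Differentiating $g_i$ gives

$$
\|\nabla g_i\|\le EG/\lambda\le P,\qquad\|\nabla^2g_i\|\le E(L_\ell/\lambda+G^2/\lambda^2)\le Q_g.
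$$

**Privacy Proof:** These bounds and $1\le g_i\le E$ make the calls for $v_t$ and $s_t$ admissible. The calls for $u_t$ are admissible by clipping. Since $A<1$ forces $m<n^2$, we have $b,B\le n$ and $R\le T\le n^2$. Apply Lemma 3 with $J=6$, followed by post-processing.

**Utility Proof:** From $n^2/m=Q/r^3$, $r<1$ and $Q\ge9216$, we get

$$
Q/r^3\le T\le2Q/r^3,\qquad q\le3Q/r^2,\qquad R\le2/r,\qquad qR\le2T.
$$

Moreover, $B\ge n\sqrt r$, $\chi_B\le r^2$ and $b^2\ge m$. It follows that

$$
\chi_B+d\,\nu(R,B)\le3r^2,\qquad\chi_b+d\,\nu(T,b)\le3Q,\qquad\chi_1+\nu(T,1)\le2Q.\tag{5}
$$

Lemma 2 now gives

$$
\sum_t\mathbb E\|v_t-\nabla g(x_t)\|^2\le6P^2r^2T+9Q_g^2(Q/r)^2\,\mathcal D.\tag{6}
$$

Since $r^2T\ge Q/r\ge1$, we also have

$$
1/\gamma\le r^2T/c_\gamma,\qquad\|\nabla\mathcal F(x)\|^2\le\lambda^2P^2\le\lambda^2P^2r^2T\quad\text{for all }x.\tag{7}
$$

*Proof of (2).* Apply Lemma 1 on $\mathbb R^d$ with

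$$
f=g,\quad L=Q_g,\quad w_t=v_t,\quad e_t=\|v_t-\nabla g(x_t)\|,\quad\alpha=\gamma\lambda,\quad\alpha_t=\alpha/s_t.
$$

Since $\overline H\ge36\lambda^2Q_g^2$, we have $\alpha\le r/(12QQ_g)$. By (6), the hypotheses hold with $V=6P^2r^2T$. Using $\alpha_t\ge\alpha/E$, $g(x_0)\le E$ and $\|\nabla\mathcal F\|\le\lambda\|\nabla g\|$, we obtain

$$
\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(x_t)\|^2\le2\lambda E^2/\gamma+12\lambda^2EP^2r^2T.
$$

Add the term $t=0$, use (7), and divide by $T$. This proves (2), and with it the rate.

*Proof of (3).* Let $S_t=\mathbb E|s_t-g(x_t)|^2$. Before projection, the error of $s_{t+1}$ is $(1-\beta)(s_t-g(x_t))$ plus the conditionally centered error of one call. Projection cannot increase its magnitude, since $g\in[1,E]$. Lemma 2 and (5) give

$$
S_0\le3r^2E^2,\qquad S_{t+1}\le(1-\beta)S_t+4Q\big(P^2\,\mathbb E\|\Delta_t\|^2+\beta^2E^2\big).
$$

Sum over $t$, divide by $\beta=r^2/Q$, and use $Q\le r^2T$:

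$$
\sum_tS_t\le7E^2r^2T+4P^2(Q/r)^2\,\mathcal D.\tag{8}
$$

Now let $w_t=\lambda v_t/s_t$ and $e_t=\|w_t-\nabla\mathcal F(x_t)\|$. By (1),

$$
s_t\big(w_t-\nabla\mathcal F(x_t)\big)=\lambda\big(v_t-\nabla g(x_t)\big)-\big(s_t-g(x_t)\big)\nabla\mathcal F(x_t).
$$

Since $s_t\ge1$ and $\|\nabla\mathcal F\|\le\lambda P$, we have $\mathbb Ee_t^2\le C_q\,\mathbb E\|v_t-\nabla g(x_t)\|^2+C_sS_t$. Combining (6) and (8) with $\overline H(Q/r)^2\le1/(4\gamma^2)$ gives

$$
\sum_t\mathbb Ee_t^2\le(6C_qP^2+7C_sE^2)\,r^2T+\frac{\mathcal D}{4\gamma^2}.
$$

Finally, $0\le\mathcal F\le U$, and the Hessian $\nabla^2\mathcal F=\sum_ip_i^*\nabla^2\ell_i+\lambda^{-1}\operatorname{Cov}_{p^*}(\nabla\ell_i)$ has norm at most $L_F$. Also $\gamma L_F\le1/(2Q)\le1/6$. Lemma 1 with $f=\mathcal F$ and $\alpha_t=\alpha=\gamma$ yields

$$
\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(x_t)\|^2\le2U/\gamma+(12C_qP^2+14C_sE^2)\,r^2T.
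$$

Adding the term $t=0$, using (7), and dividing by $T$ proves (3). ∎
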